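\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Pw}{\mathbb{P}}
\newcommand{\Ew}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{The small-world threshold of fractional random walks\\ on balanced directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

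\begin{document}
\maketitle

\begin{abstract}
Let every node of an unweighted, strongly connected digraph receive a Poisson number of outgoing shortcuts, with fixed mean, each distributed as one step of the random walk defined by the fractional Laplacian $L^\alpha$. We prove that this gives polylogarithmic diameter on all balanced digraphs, with no restriction on degrees or geometry, if and only if $\alpha<(3-\sqrt5)/2$. The threshold for undirected graphs is the same, and above it the mean distance can be $n^{1-\alpha-o(1)}$ or larger. We also find the exact threshold when a node of degree $d$ receives a number of shortcuts proportional to $d^\sigma$ on average, $0\le\sigma<\alpha$. The positive results follow from a sufficient condition, in terms of escape times of the ordinary walk, that does not require balance. For unbalanced digraphs in general no value of $\alpha$ works.

\medskip
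\noindent\emph{Keywords:} fractional graph Laplacian, directed networks, small-world property, long-range percolation, escape times.

\noindent\emph{2020 Math Subject Classification:} 05C82, 05C81, 60K35.
\end{abstract}

\section{Introduction}\label{sec:intro}

A fractional power $L^\alpha$, $0<\alpha<1$, of a graph Laplacian defines a random walk that can jump between distant nodes of a network. Riascos and Mateos~\cite{RM} introduced this walk for undirected graphs and argued, from return probabilities and numerical experiments, that it induces the small-world property on any network. Benzi, Bertaccini, Durastante and Simunec~\cite{BBDS} extended the construction to directed graphs; see also~\cite{RMP}. They bounded the jump probabilities in the undirected case and proved superdiffusion on infinite paths. They also observed faster exploration of some real directed networks, while noting that on strongly directional graphs long jumps need not help. This leaves a basic question: for which $\alpha$, and on which networks, do fractional jumps make the world small?

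Here we study the question in the classical sense of graph distances~\cite{WS,Kl}. Each node is given a few shortcuts, sampled from its own row of the fractional transition matrix. We ask whether the resulting digraph on $n$ nodes has diameter bounded by a power of $\log n$.

Two lines of earlier work are relevant. In the first, the network is general but the shortcuts are uniformly random, and the diameter becomes logarithmic~\cite{FF,KRS}. Such shortcuts ignore the structure of the network. In the second, which is the closest to ours, the shortcuts are mostly local but the network has a prescribed geometry. For long-range percolation on $\mathbb Z^d$ with edge probabilities of order $|x-y|^{-s}$, distances are polylogarithmic when $d<s<2d$~\cite{BB,CGS}, with an exponent determined by Biskup~\cite{B04,B11}; see also~\cite{BL}. They are polynomial for $d=1$, $s=2$~\cite{DS}. Related results concern first-passage times~\cite{CD}, graphs with controlled growth~\cite{NM}, and percolation on transitive graphs of polynomial growth~\cite{MK}. On the undirected path the fractional kernel has $s=1+2\alpha$, so this work suggests the threshold $\alpha=1/2$.

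We show that for general networks the threshold is a different number. Call a digraph balanced if in-degree and out-degree agree at each node; undirected graphs are a special case. Suppose that each node receives a Poisson number of one-way shortcuts with a fixed positive mean. Our main result, Theorem~\ref{thm:main}, is that all unweighted, strongly connected, balanced digraphs acquire polylogarithmic diameter if and only if
\[
\alpha<\frac{3-\sqrt5}{2}=0.3819\ldots
\]
For larger $\alpha$ there are undirected graphs whose mean distance stays above $n^{1-\alpha-o(1)}$. More generally, if the mean number of shortcuts at a node of degree $d$ is proportional to $d^\sigma$, with $0\le\sigma<\alpha$, the necessary and sufficient condition is $(\alpha-\sigma)(1-\alpha)<1-2\alpha$. Balance cannot simply be dropped: some digraphs with degrees at most three keep a nearly linear diameter for every $\alpha$.

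The value of the threshold has a heuristic explanation. A fractional jump is a run of the ordinary walk for a heavy-tailed time, and a node of degree $d$ owns about $(dt)^{-\alpha}$ shortcuts of duration $t$. A region with $\sum_x d_x^{-\alpha}=m$ may have length $m$ and contain $m^{1/(1-\alpha)}$ nodes. The walk then needs time $t=m^{1+1/(1-\alpha)}$ to leave it. The number $mt^{-\alpha}$ of shortcuts lasting that long grows with $m$ exactly when $\alpha^2-3\alpha+1>0$.

Our proof uses doubly exponential scales, as the lattice arguments of~\cite{BB,B04} do. Those arguments join boxes whose volumes and connection probabilities are known. A general digraph has no such boxes, and its shortcuts may be absorbed by dense regions from which they do not lead back. We therefore run the induction on the time of the walk and prove a statement about arbitrary target sets: a set that the walk hits by time $t$ with a probability that is not too small can be reached in a few hops. Section~\ref{sec:model} defines the model. Section~\ref{sec:upper} carries out the induction for general digraphs, assuming a bound on escape times, and verifies that bound for balanced ones. Section~\ref{sec:lower} gives the matching examples, including the critical case, and Section~\ref{sec:applications} collects the consequences.

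\subsection{Preliminaries and notation}

Throughout, $G=(V,E)$ is an unweighted, strongly connected digraph on $n\ge3$ nodes, with no loops or multiple arcs. An undirected edge is a pair of opposite arcs. We write $d_x$ for the out-degree of $x$, and $L=\diag(d_x)-A$ for the out-degree Laplacian, where $A$ is the adjacency matrix. For a digraph $\Gamma$, $\dist_\Gamma(x,Z)$ is the length of a shortest directed path from $x$ to the set $Z$. We put $B_\Gamma(x,r)=\{y:\dist_\Gamma(x,y)\le r\}$ and $\diam\Gamma=\max_{x,y}\dist_\Gamma(x,y)$. For a matrix $M$ we write $M(x,Z)=\sum_{y\in Z}M(x,y)$.

Let $(X_s)_{s\ge0}$ be the continuous-time walk that crosses each outgoing arc at rate one; its generator is $-L$. Its law when started at $x$ is $\Pw_x$, and $\tau_Z=\inf\{s\ge0:X_s\in Z\}$. With $\zeta_t$ an independent exponential time of mean $t$, set
\[
R_t(x,y)=\Pw_x(X_{\zeta_t}=y),\qquad
h_t^Z(x)=\Pw_x(\tau_Z<\zeta_t)=\Ew_x e^{-\tau_Z/t}.
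\]
Then $R_t=(I+tL)^{-1}$ is a stochastic matrix, and $h_t^Z(x)$ is increasing and subadditive in $Z$. Applying $R_t$ to $(I+tL)\phi$ shows that, for a function $\phi$ and a constant $\delta$,
\begin{equation}\label{eq:test}
-L\phi\le\delta\quad\Longrightarrow\quad R_t\phi\le\phi+t\delta .
\end{equation}
The symbols $\PP$ and $\EE$ refer to the random shortcuts. Positive constants $c,C$ may change from line to line. They depend on fixed parameters such as $\alpha,\sigma,\beta,\nu,\vartheta$ below, but never on the graph.

\section{Fractional shortcuts on a directed graph}\label{sec:model}

Fix $\alpha\in(0,1)$. Zero is a simple eigenvalue of $L$ and the other eigenvalues have positive real part, so $L^\alpha$ is defined through the Jordan form~\cite{BBDS}. With $c_\alpha=\sin(\pi\alpha)/\pi$, the identity $z^\alpha=c_\alpha\int_0^\infty \frac{tz}{1+tz}\,t^{-1-\alpha}\dd t$ holds at $z=0$ and on $\operatorname{Re}z>0$, where it may be differentiated under the integral. This gives Balakrishnan's formula~\cite{Ba},
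\begin{equation}\label{eq:bal}
L^\alpha=c_\alpha\int_0^\infty (I-R_t)\,\frac{\dd t}{t^{1+\alpha}},\qquad
J(x,y):=-(L^\alpha)_{xy}=c_\alpha\int_0^\infty R_t(x,y)\,\frac{\dd t}{t^{1+\alpha}}\quad(x\ne y).
\end{equation}
The fractional random walk of~\cite{RM,BBDS} has the stochastic transition matrix
\[
P^{(\alpha)}=I-\diag(L^\alpha)^{-1}L^\alpha .
\]

\begin{definition}[Augmented network]\label{def:model}
Let $\beta>0$ and $0\le\sigma<\alpha$. The random digraph $\Gh$ is obtained from $G$ by adding, independently for each ordered pair $x\neq y$, a Poisson number of arcs from $x$ to $y$ with mean $\beta d_x^{\sigma}P^{(\alpha)}(x,y)$. The added arcs are called \emph{shortcuts}.
\end{definition}

Thus $x$ receives $\beta d_x^\sigma$ outgoing shortcuts on average. The basic case is $\sigma=0$, in which the expected total number is $\beta n$. We use the notation
\[
\kappa=\alpha-\sigma\in(0,1),\qquad w(x)=d_x^{-\kappa},\qquad w(S)=\sum_{x\in S}w(x),\qquad \nu_*=1+\frac1{1-\kappa}.
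\]

\begin{lemma}\label{lem:diag}
We have $(L^\alpha)_{xx}\le d_x^\alpha$. If $G$ is undirected, then also $(L^\alpha)_{xx}\ge d_x^\alpha/2$. Hence the mean number of shortcuts from $x$ to $y$ is at least $\beta w(x)J(x,y)$, and in the undirected case at most twice this.
\end{lemma}

\begin{proof}
The walk makes no jump before $\zeta_t$ with probability $1/(1+td_x)$. So $1-R_t(x,x)\le td_x/(1+td_x)$, and~\eqref{eq:bal} gives the upper bound. If $G$ is undirected, $(L^2)_{xx}=d_x^2+d_x\le2d_x^2$. H\"older's inequality for the spectral measure of $L$ at $x$ gives $d_x^{2-\alpha}\le (L^\alpha)_{xx}(2d_x^2)^{1-\alpha}$, which implies the lower bound.
\end{proof}

We now sort the shortcuts by duration. A \emph{layer at time $T$} is a family of independent Poisson numbers of arcs, one for each ordered pair $x\ne y$, with means $\frac18\beta c_\alpha\, T^{-\alpha}w(x)R_T(x,y)$.

\begin{lemma}\label{lem:layers}
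If $T_1,\dots,T_k>0$ satisfy $T_{j+1}\ge2T_j$, then $\Gh$ can be constructed so that it contains independent layers at the times $T_1,\dots,T_k$.
\end{lemma}

\begin{proof}
The quantity $tR_t(x,y)=\int_0^\infty e^{-s/t}\,\Pw_x(X_s=y)\dd s$ increases with $t$. Therefore $R_t\ge R_T/2$ entrywise for $T\le t\le2T$, and $\int_T^{2T}R_t\,t^{-1-\alpha}\dd t\ge T^{-\alpha}R_T/8$. By~\eqref{eq:bal} and Lemma~\ref{lem:diag}, the means of the layers add up to at most the means in Definition~\ref{def:model}. The claim follows by superposition of Poisson variables.
\end{proof}

\section{Diameter bounds from escape times}\label{sec:upper}

We measure a nonempty set $S\subseteq V$ by
\[
\mu(S)=w(S)+\max_{x\in S}d_x^{1-\kappa}.
\]
The first term reflects the shortcuts owned by $S$. The second, as we shall see, reflects those found near its node of largest degree. The function $\mu$ is increasing, and
\begin{equation}\label{eq:mu}
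1\le |S|^{1-\kappa}\le\mu(S)\le2n .
\end{equation}
For the middle inequality, note that either all degrees in $S$ are at most $|S|$, or one of them is larger.

\subsection{General directed networks}

\begin{theorem}\label{thm:general}
Let $K\ge2$ and $1\le\nu<1/\alpha$. Suppose that the strongly connected digraph $G$ satisfies
\begin{equation}\label{eq:escape}
\max_{x\in S}\Ew_x\tau_{V\setminus S}\le K\mu(S)^\nu\qquad\text{for all }\emptyset\ne S\subsetneq V .
\end{equation}
Then $\diam\Gh\le(K\log n)^C$ with probability at least $1-1/n$, where $C=C(\alpha,\sigma,\beta,\nu)$.
\end{theorem}

The proof propagates the following property from very small to very large values of $t$.

\begin{definition}\label{def:R}
A random digraph $\Gamma\supseteq G$ on $V$ has property $\RR(t,\eta,r,p)$ if
\[
\PP\bigl(\dist_\Gamma(x,Z)>r\bigr)\le p
\]
for every deterministic nonempty $Z\subseteq V$ and every $x$ such that $h_t^Z(x)\ge\eta$.
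\end{definition}

The function $h_t^Z$ always refers to the walk on $G$, so it is not random. The first lemma lowers the tolerance $\eta$. It cuts an unlikely event into a sequence of likelier ones, in the spirit of multilevel splitting~\cite{GHSZ}.

\begin{lemma}\label{lem:amplify}
For $0<\eta<1$ and an integer $k\ge1$, property $\RR(t,\eta,r,p)$ implies $\RR(t,\eta^k,k(r+1),knp)$.
\end{lemma}

\begin{proof}
Put $Z_0=Z$. Given $Z_i$, let $Y_i=\{y:h_t^{Z_i}(y)\ge\eta\}\supseteq Z_i$, and let $Z_{i+1}$ consist of $Y_i$ and all nodes having an arc of $G$ into $Y_i$. A walk started outside $Z_{i+1}$ enters this set at a node that is not in $Y_i$. By the strong Markov property,
\[
h_t^{Z_i}(x)<\eta\, h_t^{Z_{i+1}}(x)\qquad(x\notin Z_{i+1}).
\]
Hence $h_t^Z(x)\ge\eta^k$ forces $x\in Z_k$. All these sets are deterministic. Outside an event of probability $knp$, every node of $Y_i$ is within distance $r$ of $Z_i$, for every $i<k$. Then every node of $Z_{i+1}$ is within distance $r+1$ of $Z_i$, and the claim follows.
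\end{proof}

A shortcut records only the final position of a walk, and not the sets visited on the way. The next lemma converts a hitting probability into a probability of landing in a suitable neighborhood of the target.

\begin{lemma}\label{lem:land}
Let $0<t<T$, $0<q<1$ and $Z'=\{y:h_t^Z(y)\ge q\}$. For every $u\notin Z'$,
\[
R_T(u,Z')\ge\frac tT\,h_T^Z(u)-2q .
\]
\end{lemma}

\begin{proof}
For $\tau\ge0$ we have $e^{-\tau/T}-e^{-\tau/t}=(\frac1t-\frac1T)\int_0^\tau e^{-s/T}e^{-(\tau-s)/t}\dd s$. Take $\tau=\tau_Z$ and use the Markov property at time $s$. This gives
\[
h_T^Z(u)-h_t^Z(u)\le\frac1t\,\Ew_u\int_0^\infty e^{-s/T}h_t^Z(X_s)\dd s
=\frac Tt\,(R_Th_t^Z)(u)\le\frac Tt\bigl(R_T(u,Z')+q\bigr).
\]
It remains to use $h_t^Z(u)<q$.
\end{proof}

A node of large degree has small weight $w$. However, a large total weight can be found a few arcs away from it, even if nodes are counted according to their chance of leading to the target.

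\begin{lemma}\label{lem:degree}
Let $Z\subseteq V$, possibly empty, and let $g:V\to[0,1]$ satisfy $d_vg(v)\le\sum_{y:(v,y)\in E}g(y)$ for all $v\notin Z$. If $g(u)>0$, then the ball $B=B_G\bigl(u,1+\log_2(n/g(u))\bigr)$ either meets $Z$ or satisfies
\[
\sum_{y\in B}w(y)g(y)\ge c\,g(u)\,d_u^{1-\kappa}.
\]
\end{lemma}

\begin{proof}
Put $\Psi(v)=g(v)d_v^{1-\kappa}$. Starting at $u$, move to an out-neighbor at which $\Psi$ is more than twice as large, for as long as this is possible. Since $\Psi(u)\ge g(u)$ and $\Psi\le n$, we stop after at most $\log_2(n/g(u))$ moves, at a node $v$ with $\Psi(v)\ge\Psi(u)$. Both $v$ and its out-neighbors lie in $B$.

Suppose that $v\notin Z$, and let $D=4^{1/(1-\kappa)}d_v$. An out-neighbor $y$ of $v$ with $d_y>D$ has $g(y)\le2\Psi(v)/D^{1-\kappa}=g(v)/2$. So the sum of $g$ over the other out-neighbors is at least $d_vg(v)/2$. Each of them has $w(y)\ge D^{-\kappa}$, and the sum of $wg$ over them is at least $c\Psi(v)$.
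\end{proof}

We can now pass from one time scale to the next.

\begin{proposition}\label{prop:step}
Assume~\eqref{eq:escape}. Let $0<t<T$, $0<\eta<1$ and $0<q\le\eta t/(4T)$. Let $M\ge1$, and if $M>1$ assume that
\begin{equation}\label{eq:M}
8KM^\nu\le\eta t,\qquad 32\,qM^{1/(1-\kappa)}\le\eta .
\end{equation}
If $\Gamma$ has property $\RR(t,q,r,p)$, then its union with an independent layer at time $T$ has property $\RR(T,\eta,r',p')$, where
\[
r'=2r+2+\log_2(4n/\eta),\qquad p'=2np+\exp\bigl(-c_1\eta M\,t\,T^{-1-\alpha}\bigr)
\]
and $c_1=c_1(\alpha,\sigma,\beta)>0$.
\end{proposition}

\begin{proof}
Fix $Z$ and $x$ with $h_T^Z(x)\ge\eta$, and put
\[
Z'=\{h_t^Z\ge q\}\supseteq Z,\qquad U=\{h_T^Z\ge3\eta/4\},\qquad g=(h_T^Z-\eta/2)_+ .
\]
Outside an event of probability $np$, every node of $Z'$ is within distance $r$ of $Z$ in $\Gamma$. It therefore suffices to reach $Z'$ from $x$ in $r'-r$ steps, with failure probability at most $p'-np$. We may assume $x\notin Z'$.

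\emph{Step 1: outside an event of probability $np$, the set $S=U\cap B_\Gamma(x,r)$ has $\mu(S)\ge M$.}
This is clear if $M=1$, because $x\in S$. Let $M>1$ and consider the deterministic set
\[
S_0=\{u\in U:h_t^{\{u\}}(x)\ge q\}.
\]
It contains $x$, and it is disjoint from $Z$ because $x\notin Z'$. If $\mu(S_0)\ge M$, the claim follows by applying the hypothesis on $\Gamma$ to the targets $\{u\}$, $u\in S_0$.

Suppose instead that $\mu(S_0)<M$, and let $\tau=\tau_{V\setminus S_0}\le\tau_Z$. By the strong Markov property,
\[
\eta\le h_T^Z(x)\le\Ew_xh_T^Z(X_\tau)\le\tfrac34\eta+\Pw_x(X_\tau\in U).
\]
By~\eqref{eq:escape} and~\eqref{eq:M}, $\Pw_x(\tau\ge\zeta_t)\le\Ew_x\tau/t\le\eta/8$. Consequently $h_t^{U\setminus S_0}(x)\ge\eta/8$, although $h_t^{\{u\}}(x)<q$ for each single $u\in U\setminus S_0$.

List the nodes of $U\setminus S_0$ in any fixed order and collect them into groups $U_1,\dots,U_N$, closing the current group $U_i$ as soon as $h_t^{U_i}(x)\ge q$. By subadditivity $h_t^{U_i}(x)<2q$, and the nodes left over at the end are hit before $\zeta_t$ with probability less than $q$. Thus $(2N+1)q\ge\eta/8$. With~\eqref{eq:M} this gives $N\ge\eta/(32q)\ge M^{1/(1-\kappa)}$. The groups are deterministic, so outside an event of probability $np$ the ball $B_\Gamma(x,r)$ meets all of them. Then $|S|\ge N$, and $\mu(S)\ge M$ by~\eqref{eq:mu}.

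\emph{Step 2: one new shortcut suffices.}
Condition on $\Gamma$, assume $\mu(S)\ge M$, and let $B=B_\Gamma\bigl(x,r+1+\log_2(4n/\eta)\bigr)$. If $B$ meets $Z'$ we are done, so suppose it does not. For $v\notin Z$ we have $(d_v+1/T)\,h_T^Z(v)=\sum_{y:(v,y)\in E}h_T^Z(y)$. Since $g$ is an increasing convex function of $h_T^Z$, it satisfies the hypothesis of Lemma~\ref{lem:degree}. Moreover $g\ge\eta/4$ on $S$.

Either $w(S)\ge M/2$, or some $u\in S$ has $d_u^{1-\kappa}\ge M/2$. Using Lemma~\ref{lem:degree} in the second case, we find in both cases
\[
\sum_{y\in B}w(y)g(y)\ge c\,\eta M .
\]
Lemma~\ref{lem:land} and the bound on $q$ give $R_T(y,Z')\ge(t/T)g(y)$ for $y\in B$. So the number of arcs of the new layer from $B$ to $Z'$ is Poisson with mean at least $c_1\eta MtT^{-1-\alpha}$. Any such arc completes a path of length at most $r'-r$ from $x$ to $Z'$.
\end{proof}

The induction has to start from times far below one, since a walk through nodes of large degree can travel a long way in unit time.

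\begin{proof}[Proof of Theorem~\ref{thm:general}]
Set
\[
\eps=\tfrac18\min\{\alpha,\,1/\nu-\alpha\},\qquad k=\Bigl\lceil\frac{2}{\eps(1-\kappa)}\Bigr\rceil,\qquad
\theta_0=(K\log n)^{C_0},\qquad\theta_{j+1}=\theta_j^{1+\eps},
\]
where the constant $C_0$ is so large that $\theta_0^\eps\ge\max\{32K,(\log n)^3/c_1\}$. If $\theta_0\ge n$ the theorem is trivial. So we assume $\theta_0<n$; then $K<n$, and by increasing $C_0$ we may take $n$ larger than any given constant. Let $m$ be the first index with $\theta_m\ge n^2(2n)^\nu$. Then $m\le C\log\log n$ and $\theta_m\le n^C$, with $C$ independent of $C_0$.

We go through the times
\[
\theta_m^{-1}<\dots<\theta_1^{-1}<\theta_0^{-1}<\theta_0<\theta_1<\dots<\theta_m ,
\]
using the tolerance $\theta_j^{-\eps}$ at both $\theta_j^{-1}$ and $\theta_j$. Consecutive times differ by a factor of at least two, so Lemma~\ref{lem:layers} provides independent layers at all of them.

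\emph{The first time.} If $t=\theta_m^{-1}$ and $x\notin Z$, then $h_t^Z(x)\le td_x<n/\theta_m\le\theta_m^{-\eps}$. So $G$ itself has property $\RR(\theta_m^{-1},\theta_m^{-\eps},0,0)$.

\emph{Small times.} Write $\theta=\theta_j$, and let $t=\theta^{-1-\eps}$, $T=\theta^{-1}$ and $\eta=\theta^{-\eps}$. Lemma~\ref{lem:amplify}, with the above $k$, lowers the tolerance at time $t$ to some $q\le\theta^{-2}\le\eta t/(4T)$. We apply Proposition~\ref{prop:step} with $M=1$. Here $\eta MtT^{-1-\alpha}=\theta^{\alpha-2\eps}\ge\theta_0^\eps$.

\emph{From $t=\theta_0^{-1}$ to $T=\theta_0$.} Jensen's inequality gives $h_t^Z\ge(h_T^Z)^{T/t}$. Hence Lemma~\ref{lem:amplify}, with $\lceil\theta_0^2\rceil$ in place of $k$, makes this transition without new shortcuts. It replaces $r$ by $\lceil\theta_0^2\rceil(r+1)$ and multiplies $p$ by at most $n^3$.

\emph{Large times.} Write $\theta=\theta_j$, and let $t=\theta$, $T=\theta^{1+\eps}$, $\eta=T^{-\eps}\ge\theta^{-2\eps}$ and $M=\theta^{(1-3\eps)/\nu}\le\theta$. Lemma~\ref{lem:amplify} lowers the tolerance at time $t$ to some $q\le\theta^{-2/(1-\kappa)}$. Then
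\[
q\le\theta^{-4\eps}\le\frac{\eta t}{4T},\qquad 8KM^\nu\le\theta^{1-2\eps}\le\eta t,\qquad 32qM^{1/(1-\kappa)}\le\frac{32}{\theta}\le\eta ,
\]
so Proposition~\ref{prop:step} applies. Here $\eta MtT^{-1-\alpha}\ge\theta^{1/\nu-\alpha-7\eps}\ge\theta_0^\eps$.

In each of the $2m$ steps at small or large times, $r$ is replaced by at most $2k(r+1)+C\log n$, and $p$ by at most $2kn^2p+e^{-(\log n)^3}$. It follows that $\Gh$ has property $\RR(\theta_m,\theta_m^{-\eps},r,p)$ with
\[
r\le C^{m}\theta_0^2\log n\le(K\log n)^{C'},\qquad p\le n^{C\log\log n}e^{-(\log n)^3}\le n^{-3}.
\]
Finally let $x\ne y$. By~\eqref{eq:escape} for $S=V\setminus\{y\}$ and~\eqref{eq:mu}, $\Ew_x\tau_{\{y\}}\le K(2n)^\nu\le\theta_m$. Jensen's inequality gives $h_{\theta_m}^{\{y\}}(x)\ge e^{-1}\ge\theta_m^{-\eps}$. A union bound over the pairs $(x,y)$ completes the proof.
\end{proof}

\subsection{Balanced networks}

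Balance enters only through the next estimate. The first half of its proof is the usual comparison with the underlying undirected graph; see~\cite{BPS} for related bounds on Eulerian digraphs.

\begin{lemma}\label{lem:balanced}
If $G$ is balanced and $\emptyset\ne S\subsetneq V$, then $\max_{x\in S}\Ew_x\tau_{V\setminus S}\le C\,|S|\,\mu(S)\log n$.
\end{lemma}

\begin{proof}
Fix $y\in S$, and let $u(x)$ be the expected time spent at $y$ before $\tau_{V\setminus S}$ by the walk started at $x$. Then $0\le u\le u(y)$, $u=0$ outside $S$, and $Lu$ agrees on $S$ with the indicator of $y$. Let $y=v_0,\dots,v_\ell$ be a shortest path from $y$ to $V\setminus S$ in the underlying undirected graph. Balance and the Cauchy--Schwarz inequality give
\[
u(y)=\langle u,Lu\rangle=\frac12\sum_{(v,v')\in E}\bigl(u(v)-u(v')\bigr)^2\ge\frac{u(y)^2}{2\ell}.
\]
Thus $u\le2\ell$.

To bound $\ell$, put $\rho=\lceil1+\log_2n\rceil$. The undirected balls of radius $\rho$ centered at $v_{3\rho i}$, $0\le i<\lfloor\ell/(3\rho)\rfloor$, are disjoint and contained in $S$. Each has $w$-weight at least $c$, by Lemma~\ref{lem:degree} with $g\equiv1$ and $Z=\emptyset$. Hence $\ell\le3\rho(1+w(S)/c)\le C\mu(S)\log n$. Summing over $y\in S$ proves the lemma.
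\end{proof}

\begin{theorem}\label{thm:upper}
If $\alpha\nu_*<1$, there is a constant $C=C(\alpha,\sigma,\beta)$ such that every strongly connected balanced digraph satisfies $\diam\Gh\le C(\log n)^C$ with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
By~\eqref{eq:mu}, $|S|\le\mu(S)^{1/(1-\kappa)}$. Lemma~\ref{lem:balanced} therefore gives~\eqref{eq:escape} with $\nu=\nu_*$ and $K=C\log n$, and Theorem~\ref{thm:general} applies.
\end{proof}

\section{Networks that remain large worlds}\label{sec:lower}

We now show that the condition $\alpha\nu_*<1$ is necessary, already for undirected graphs. The examples are paths carrying cliques of all sizes. A clique delays the walk in proportion to its number of nodes, but it contributes much less than that to $w$.

\subsection{Undirected chains of cliques}

Fix $\vartheta>1$ and let $\ell=2^m$. For $1\le i\le\ell$ let $s_i$ be the largest power of two dividing $i$, and put $s_0=\ell$. Take disjoint cliques $Q_0,\dots,Q_\ell$ with $|Q_i|=\lceil s_i^\vartheta\rceil$. Choose a node $v_i$ in each, and join $v_i$ to $v_{i+1}$ for $0\le i<\ell$. Call this undirected graph $H_{\ell,\vartheta}$. Since $\vartheta>1$, for every power of two $\rho\le\ell$ we have
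\begin{equation}\label{eq:volume}
\sum_{0<j<\rho}|Q_j|\le C\rho^\vartheta .
\end{equation}
In particular $2\ell^\vartheta\le n\le C\ell^\vartheta$, and each end clique holds a fixed fraction of the nodes.

Write $\iota(y)=i$ for $y\in Q_i$, and call $|\iota(x)-\iota(y)|$ the \emph{span} of an arc $(x,y)$. Let $\lambda_i(r)$ be the expected number of shortcuts that start in $Q_i$ and have span at least $r$. Put
\[
a=\vartheta(1-\kappa),\qquad b=\alpha(1+\vartheta).
\]

\begin{lemma}\label{lem:span}
For $r\ge2$ we have $\lambda_i(r)\le Cs_i^{a}r^{-b}$. If $\alpha\le1/2$, then also $\lambda_i(1)\le Cs_i^{a-b}$.
\end{lemma}

\begin{proof}
Let $Y=\{y:|\iota(y)-i|\ge r\}$. All degrees in $Q_i$ are at least $|Q_i|/2$, so Lemma~\ref{lem:diag} gives
\begin{equation}\label{eq:lambda}
\lambda_i(r)\le C|Q_i|^{-\kappa}\sum_{x\in Q_i}J(x,Y).
\end{equation}

For the first bound we may assume $r\le\ell$. Let $\rho$ be the power of two with $2\rho\le r<4\rho$. Let $\mathcal I\subseteq[0,\ell]$ be an interval containing $i$ whose endpoints are consecutive multiples of $\rho$, and let $\phi_0(y)$ be the distance from $\iota(y)$ to $\mathcal I$ divided by $\rho$. Then $-L\phi_0(v_e)=1/\rho$ at each endpoint $e\notin\{0,\ell\}$ of $\mathcal I$, and $-L\phi_0\le0$ elsewhere. For each such $e$, subtract $1/(\rho|Q_e|)$ from $\phi_0$ on $Q_e\setminus\{v_e\}$, and call the result $\phi$. Now $-L\phi=1/(\rho|Q_e|)$ on all of $Q_e$. Since $s_e\ge\rho$, with $\delta=\rho^{-1-\vartheta}$ we have
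\[
-L\phi\le\delta,\qquad\phi\ge-\delta,\qquad\phi\le0\text{ on }Q_i,\qquad\phi\ge1\text{ on }Y .
\]
By~\eqref{eq:test}, $R_t(x,Y)\le(t+1)\delta$ for $x\in Q_i$. For $t\le1$ we use instead that $\iota(X_s)$ moves by unit steps at rate at most two, so $R_t(x,Y)\le(2t/(1+2t))^r\le2t(2/3)^{r-1}$. Together these give $R_t(x,Y)\le C\min\{1,tr^{-1-\vartheta}\}$ for all $t$. Hence $J(x,Y)\le Cr^{-b}$ by~\eqref{eq:bal}, and the first bound follows from~\eqref{eq:lambda}.

For $r=1$, the sum in~\eqref{eq:lambda} equals $\langle\chi,L^\alpha\chi\rangle$, where $\chi$ is the indicator of $Q_i$. Since $L$ is symmetric,
\[
\langle\chi,(I-R_t)\chi\rangle=\min_\phi\bigl\{\|\chi-\phi\|_2^2+t\langle\phi,L\phi\rangle\bigr\}.
\]
The choices $\phi=\chi$ and $\phi=0$ bound this by $2t$ and by $2s_i^\vartheta$. For a power of two $\rho\le s_i$, take $\phi(y)=(1-|\iota(y)-i|/\rho)_+$. We have $s_j=s_{|j-i|}$ when $0<|j-i|<\rho$, so by~\eqref{eq:volume} this choice gives the bound $C\rho^\vartheta+2t/\rho$. For $1\le t\le s_i^{1+\vartheta}$ we take $\rho$ of order $t^{1/(1+\vartheta)}$. Altogether,
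\[
\langle\chi,(I-R_t)\chi\rangle\le C\min\{t,\ t^{\vartheta/(1+\vartheta)},\ s_i^\vartheta\}.
\]
As $\vartheta/(1+\vartheta)>1/2\ge\alpha$, integration in~\eqref{eq:bal} yields $\langle\chi,L^\alpha\chi\rangle\le Cs_i^{\vartheta-b}$. The second bound follows.
\end{proof}

\begin{theorem}\label{thm:above}
Let $\alpha\nu_*>1$ and $G=H_{\ell,\vartheta}$ with $\vartheta=1/(1-\kappa)$. With probability tending to one as $\ell\to\infty$, the mean distance between the nodes of $\Gh$ is at least $n^{1-\kappa}/(\log n)^C$. This remains true if shortcuts may be crossed in both directions.
\end{theorem}

\begin{proof}
Here $a=1$ and $b=\alpha\nu_*>1$, and $\sum_is_i=(m/2+2)\ell$. Let $r=2m^{2/(b-1)}$. By Lemma~\ref{lem:span}, the expected sum of the spans of all shortcuts with span at least $r$ is at most
\[
\sum_{k\ge0}2^{k+1}r\sum_i\lambda_i(2^kr)\le Cm\ell\,r^{1-b}\le C\ell/m .
\]
So this sum is at most $\ell/2$ with probability at least $1-C/m$. On that event, a simple path between $Q_0$ and $Q_\ell$ needs at least $\ell/(2r)$ steps of span less than $r$. The claim follows because $\ell\ge cn^{1-\kappa}$ and each end clique has at least $cn$ nodes.
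\end{proof}

\subsection{The critical case}

When $\alpha\nu_*=1$ the preceding argument fails. We make the cliques slightly smaller and estimate the growth of balls. The second step of the next proof follows Trapman~\cite{Tr} and Biskup~\cite{B11}. The first step is needed because some sites emit far more long arcs than others. We use the van den Berg--Kesten inequality~\cite{BK}: for independent Bernoulli variables, the probability that several increasing events occur on disjoint sets of coordinates is at most the product of their probabilities.

\begin{lemma}\label{lem:line}
Let $0<a<b<1$, and let $\xi\in(0,1)$ satisfy $2^{1-\xi}<1+b$. Add independent Poisson numbers of arcs to the undirected path on $\{0,\dots,\ell\}$, where $\ell$ is a power of two. Suppose that the expected number $\lambda_i(r)$ of added arcs $(i,j)$ with $|j-i|\ge r$ satisfies
\begin{equation}\label{eq:line}
\lambda_i(r)\le C_1\min\{r,s_i\}^a\,r^{-b}\qquad(0\le i\le\ell,\ r\ge2).
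\end{equation}
Then the diameter is at least $c(\log\ell)^{1/\xi}$ with probability at least $1-\ell^{-1/2}$, where $c=c(a,b,\xi,C_1)>0$.
\end{lemma}

\begin{proof}
Let $B(i,k)$ denote balls in the resulting digraph, and put
\[
F(k)=\max_i\EE|B(i,k)|,\qquad\Lambda(k,r)=\max_i\EE\sum_{j\in B(i,k)}\lambda_j(r).
\]
The event $j\in B(i,k)$ does not depend on the arcs leaving $j$. So, for $r\ge2$, $\Lambda(k,r)$ bounds the expected number of arcs of span at least $r$ that start in $B(i,k)$.

\emph{Step 1.} We claim that
\begin{equation}\label{eq:Lambda}
\Lambda(k,r)\le C\bigl((k+1)^CF(k)\,r^{-b}+r^{a-b}\bigr)\qquad(k\ge0,\ r\ge2).
\end{equation}
For $k=0$ this follows from~\eqref{eq:line}. Let $k\ge1$, and let $s\ge8k$ be a power of two. Every site of $B(i,k)$ differs by less than $s/4$ from $i$, or from the head of an arc of span at least $s/(4k)$ starting in $B(i,k)$. To see this, consider the last such arc on a shortest path to the site. The sites with $s_j\ge s$ are multiples of $s$, so
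\[
\EE\,\bigl|\{j\in B(i,k):s_j\ge s\}\bigr|\le1+\Lambda\bigl(k,s/(4k)\bigr).
\]
Let $s_*\ge8k$ be a power of two, to be chosen below. With sums running over powers of two, $\min\{r,s_j\}^a\le s_*^a+\sum_{s_*\le s\le r}(2s)^a\mathbf 1_{\{s_j\ge s\}}$. Hence~\eqref{eq:line} gives
\[
\Lambda(k,r)\le C\Phi(r)+Cr^{-b}\sum_{s_*\le s\le r}s^a\Lambda\bigl(k,s/(4k)\bigr),\qquad
\Phi(r):=\bigl(s_*^aF(k)+r^a\bigr)r^{-b}.
\]
Let $\Omega=\sup_{r\ge2}\Lambda(k,r)/\Phi(r)$, which is finite by~\eqref{eq:line}. We have $\Phi(s/(4k))\le4k\Phi(s)$ and
\[
r^{-b}\sum_{s_*\le s\le r}s^a\Phi(s)\le Cs_*^{a-b}\Phi(r).
\]
Therefore $\Omega\le C+Cks_*^{a-b}\Omega$. Choose $s_*$ of order $k^{1/(b-a)}$, so large that $Cks_*^{a-b}\le1/2$. Then $\Omega\le2C$, which proves~\eqref{eq:Lambda}.

\emph{Step 2.} Let $k\ge1$ and $r\ge2$. If $j\in B(i,k)$ and $|j-i|\ge kr$, a shortest path from $i$ to $j$ contains an arc of span at least $r$. This arc and the parts of the path before and after it use disjoint sets of arcs. The van den Berg--Kesten inequality gives
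\[
F(k)\le3kr+\sum_{k_1+k_2=k-1}\Lambda(k_1,r)F(k_2)
\le3kr+Ck^C\,\Pi\, r^{-b}+Ck\,r^{a-b}F(k),
\]
where $\Pi=\max_{k_1+k_2=k-1}F(k_1)F(k_2)\ge1$. Take $r=(C'k)^{1/(b-a)}\Pi^{1/(1+b)}$, with $C'$ so large that the last term is at most $F(k)/2$. We obtain
\[
\log F(k)\le C\log(2k)+\frac1{1+b}\max_{k_1+k_2=k-1}\bigl(\log F(k_1)+\log F(k_2)\bigr).
\]
Now $F(0)=1$, $k_1^\xi+k_2^\xi\le2^{1-\xi}k^\xi$, and $2^{1-\xi}<1+b$. Induction therefore gives $\log F(k)\le C_2k^\xi$ for a sufficiently large $C_2$. For $k=\lfloor(\log\ell/(2C_2))^{1/\xi}\rfloor$ we have $F(k)\le\sqrt\ell$. By Markov's inequality, $B(0,k)$ contains all the sites with probability at most $\ell^{-1/2}$.
\end{proof}

\begin{theorem}\label{thm:critical}
Let $\alpha\nu_*=1$. For every $\gamma\ge1$ there is $\vartheta>1$ such that $G=H_{\ell,\vartheta}$ satisfies $\diam\Gh\ge(\log n)^\gamma$ with probability tending to one as $\ell\to\infty$.
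\end{theorem}

\begin{proof}
We have $\alpha=(1-\kappa)/(2-\kappa)$, so $\alpha<1/2$ and $\alpha<1-\kappa$. Take $\vartheta=1/(1-\kappa)-\eps$ with $\eps>0$ small enough that $\vartheta>1$. Then
\[
0<a=1-\eps(1-\kappa)<b=1-\eps\alpha<1 .
\]
Put $\xi=1/(2\gamma)$, and decrease $\eps$ so that $2^{1-\xi}<1+b$. Collapse each clique $Q_i$ to the site $i$. This does not increase distances, and the numbers of shortcuts between distinct sites are independent Poisson variables. Condition~\eqref{eq:line} follows from Lemma~\ref{lem:span}: use the first bound if $r\ge s_i$, and the second if $r<s_i$. Lemma~\ref{lem:line} now gives $\diam\Gh\ge c(\log n)^{2\gamma}$ with probability tending to one.
\end{proof}

\subsection{An unbalanced directed network}

\begin{proposition}\label{prop:unbalanced}
Let $G$ have nodes $1,\dots,n$ and arcs from $i$ to $i+1$, $i-1$ and $i-2$, whenever these nodes exist. For all $\alpha,\sigma,\beta$ as in Definition~\ref{def:model}, $\diam\Gh\ge cn/\log n$ with probability tending to one.
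\end{proposition}

\begin{proof}
For $\phi(i)=2^i$, direct computation gives $L\phi\ge\phi/4-3$. Applying $R_t$ to $(I+tL)\phi\ge(1+t/4)\phi-3t$ yields $R_t\phi\le\phi+12\le7\phi$. Also, the walk leaves $x$ before $\zeta_t$ with probability at most $3t$. So for $r\ge1$ and $Y=\{y\ge x+r\}$,
\[
R_t(x,Y)\le\min\{3t,\,7\cdot2^{-r}\},\qquad J(x,Y)\le C\,2^{-(1-\alpha)r}.
\]
The event of exactly one jump before $\zeta_t$ shows that $1-R_t(x,x)\ge t/((1+t)(1+3t))$, whence $(L^\alpha)_{xx}\ge c$. The expected number of shortcuts that advance by $r$ or more is thus at most $Cn2^{-(1-\alpha)r}$. This tends to zero when $r$ is a large multiple of $\log n$. Without such shortcuts, the distance from $1$ to $n$ is at least $(n-1)/r$.
\end{proof}

\section{The threshold and its applications}\label{sec:applications}

\begin{theorem}\label{thm:main}
Let $0\le\sigma<\alpha<1$ and $\beta>0$. For the model of Definition~\ref{def:model} on unweighted graphs, the following are equivalent.
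\begin{enumerate}
\item[(i)] $(\alpha-\sigma)(1-\alpha)<1-2\alpha$.
\item[(ii)] There is $C$ such that every strongly connected balanced digraph has $\diam\Gh\le C(\log n)^C$ with probability at least $1-1/n$.
\item[(iii)] There is $C$ such that every connected undirected graph has $\diam\Gh\le C(\log n)^C$ with probability at least $1/2$.
\end{enumerate}
For $\sigma=0$, they hold if and only if $\alpha<(3-\sqrt5)/2$.
\end{theorem}

\begin{proof}
Condition (i) is a rearrangement of $\alpha\nu_*<1$. It implies (ii) by Theorem~\ref{thm:upper}, and (ii) implies (iii). If (i) fails, then (iii) fails by Theorem~\ref{thm:above} or Theorem~\ref{thm:critical}. For $\sigma=0$, condition (i) reads $\alpha^2-3\alpha+1>0$.
\end{proof}

The threshold does not depend on $\beta$. For $(3-\sqrt5)/2\le\alpha<1/2$, no constant mean number of shortcuts per node suffices for all balanced networks, and a mean proportional to $d_x^\sigma$ suffices exactly when $\sigma>\alpha-(1-2\alpha)/(1-\alpha)$. The obstruction in this range comes entirely from large degrees, as the next result shows. Its second part is known for two-way long-range percolation~\cite{B04,DS}.

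\begin{corollary}\label{cor:bounded}
If $\alpha<1/2$, every strongly connected balanced digraph with largest degree $d_{\max}$ satisfies $\diam\Gh\le C(d_{\max}\log n)^C$ with probability at least $1-1/n$. If $\alpha\ge1/2$, no such bound holds, even for undirected paths.
\end{corollary}

\begin{proof}
Since $|S|\le d_{\max}\mu(S)$, Lemma~\ref{lem:balanced} gives~\eqref{eq:escape} with $\nu=2$ and $K=Cd_{\max}\log n$. This proves the first part. On a path, \eqref{eq:test} with $\phi(y)=(y-x)^2$ gives $R_t(x,\{y:|y-x|\ge r\})\le\min\{1,2t/r^2\}$. So $\lambda_x(r)\le Cr^{-2\alpha}\le Cr^{-1}$ when $\alpha\ge1/2$, and Lemma~\ref{lem:line} applies with $b$ arbitrarily close to one.
\end{proof}

\begin{example}
Direction can also help. On the directed cycle, the walk leaves a proper subset $S$ in expected time at most $|S|\le\mu(S)$. Theorem~\ref{thm:general} applies with $\nu=1$, so the diameter becomes polylogarithmic for every $\alpha\in(0,1)$. The escape exponents $\nu=1$ here and $\nu=2$ for the undirected path correspond to the spreading scales $t^{1/\alpha}$ and $t^{1/(2\alpha)}$ found for the two infinite paths in~\cite{BBDS}.
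\end{example}

These results also bear on fractional consensus, proposed in~\cite{BBDS}. On a strongly connected network the matrix $L^\alpha$ couples all $n(n-1)$ ordered pairs of agents, whereas $\Gh$ with $\sigma=0$ has only $\beta n$ additional links on average. The diameter of $\Gh$ is the number of synchronous communication rounds needed for every agent's initial value to reach all the others. Below the threshold this number is polylogarithmic on every balanced network, with high probability. Above it, there are networks on which every protocol that computes the exact average over $\Gh$ needs polynomially many rounds.

\section{Conclusions}

We have determined when shortcuts drawn from the fractional random walk turn every unweighted, strongly connected, balanced network into a small world. With a fixed mean number of one-way shortcuts per node, this happens exactly for $\alpha<(3-\sqrt5)/2$. For general digraphs there is no such range of $\alpha$, but a polynomial bound on escape times with exponent $\nu<1/\alpha$ is sufficient.

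Several questions remain. The power of $\log n$ in our upper bounds is not optimized, and on lattices the results of~\cite{B11,BL} are more precise. For shortcuts that can be crossed in both directions, our bounds strictly below and strictly above the threshold remain valid, but the argument at the threshold does not. Finally, we have shown that short paths exist; whether they can be found by a decentralized rule, in the sense of~\cite{Kl}, is a separate problem.

\begin{thebibliography}{99}

\bibitem{Ba}
Balakrishnan, A.~V. (1960) Fractional powers of closed operators and the semigroups generated by them. \emph{Pacific J. Math.}, \textbf{10}, 419--437.

\bibitem{BB}
Benjamini, I. \& Berger, N. (2001) The diameter of long-range percolation clusters on finite cycles. \emph{Random Structures Algorithms}, \textbf{19}, 102--111.

\bibitem{BBDS}
Benzi, M., Bertaccini, D., Durastante, F. \& Simunec, I. (2020) Non-local network dynamics via fractional graph Laplacians. \emph{J. Complex Netw.}, \textbf{8}, cnaa017. arXiv:1912.07288.

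\bibitem{BK}
van den Berg, J. \& Kesten, H. (1985) Inequalities with applications to percolation and reliability. \emph{J. Appl. Probab.}, \textbf{22}, 556--569.

\bibitem{B04}
Biskup, M. (2004) On the scaling of the chemical distance in long-range percolation models. \emph{Ann. Probab.}, \textbf{32}, 2938--2977.

\bibitem{B11}
Biskup, M. (2011) Graph diameter in long-range percolation. \emph{Random Structures Algorithms}, \textbf{39}, 210--227.

\bibitem{BL}
Biskup, M. \& Lin, J. (2019) Sharp asymptotic for the chemical distance in long-range percolation. \emph{Random Structures Algorithms}, \textbf{55}, 560--583.

\bibitem{BPS}
Boczkowski, L., Peres, Y. \& Sousi, P. (2018) Sensitivity of mixing times in Eulerian digraphs. \emph{SIAM J. Discrete Math.}, \textbf{32}, 624--655.

\bibitem{CD}
Chatterjee, S. \& Dey, P.~S. (2016) Multiple phase transitions in long-range first-passage percolation on square lattices. \emph{Comm. Pure Appl. Math.}, \textbf{69}, 203--256.

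\bibitem{CGS}
Coppersmith, D., Gamarnik, D. \& Sviridenko, M. (2002) The diameter of a long-range percolation graph. \emph{Random Structures Algorithms}, \textbf{21}, 1--13.

\bibitem{DS}
Ding, J. \& Sly, A. (2013) Distances in critical long range percolation. arXiv:1303.3995.

\bibitem{FF}
Flaxman, A.~D. \& Frieze, A.~M. (2007) The diameter of randomly perturbed digraphs and some applications. \emph{Random Structures Algorithms}, \textbf{30}, 484--504.

\bibitem{GHSZ}
Glasserman, P., Heidelberger, P., Shahabuddin, P. \& Zajic, T. (1999) Multilevel splitting for estimating rare event probabilities. \emph{Oper. Res.}, \textbf{47}, 585--600.

\bibitem{Kl}
Kleinberg, J. (2000) The small-world phenomenon: an algorithmic perspective. In \emph{Proc. 32nd ACM Symposium on Theory of Computing}, 163--170.

\bibitem{KRS}
Krivelevich, M., Reichman, D. \& Samotij, W. (2015) Smoothed analysis on connected graphs. \emph{SIAM J. Discrete Math.}, \textbf{29}, 1654--1669.

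\bibitem{MK}
Moreno Alonso, Y. \& Komj\'athy, J. (2026) From local giants to locality in long-range percolation. arXiv:2607.18011.

\bibitem{NM}
Nguyen, V. \& Martel, C. (2005) Analyzing and characterizing small-world graphs. In \emph{Proc. 16th ACM--SIAM Symposium on Discrete Algorithms}, 311--320.

\bibitem{RM}
Riascos, A.~P. \& Mateos, J.~L. (2014) Fractional dynamics on networks: Emergence of anomalous diffusion and L\'evy flights. \emph{Phys. Rev. E}, \textbf{90}, 032809.

\bibitem{RMP}
Riascos, A.~P., Michelitsch, T.~M. \& Pizarro-Medina, A. (2020) Nonlocal biased random walks and fractional transport on directed networks. \emph{Phys. Rev. E}, \textbf{102}, 022142.

\bibitem{Tr}
Trapman, P. (2010) The growth of the infinite long-range percolation cluster. \emph{Ann. Probab.}, \textbf{38}, 1583--1608.

\bibitem{WS}
Watts, D.~J. \& Strogatz, S.~H. (1998) Collective dynamics of `small-world' networks. \emph{Nature}, \textbf{393}, 440--442.

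\end{thebibliography}

\end{document}
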